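\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\conv}{conv}

\title{Instance-Optimal Inner Product Quantization with a Fixed Codebook}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a single codebook, fixed before any data or queries are seen, is nearly optimal for inner product estimation under every query distribution. Each database vector is stored as a sum of $K$ out of $C$ quantizers, at the same storage and query cost as product quantization. For every vector in a $d$-dimensional ball, every query distribution and every tolerance, the probability of a large error is at most $3(d+1)$ times that of the best scheme tailored to the distribution, when that scheme is given $\log_2(1+\sqrt2)+o(1)\approx1.27$ fewer bits per coordinate. We also prove that no codebook achieves a smaller constant. As a consequence, we multiply the exponent in the concentration theorem of Guo, Kumar, Choromanski and Simcha by a factor of order $d/K$, without their martingale and balancedness assumptions. At a fixed bit rate, the results apply when $d/K\gg\log^2d$.
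\end{abstract}

\section{Introduction}

In Maximum Inner Product Search (MIPS), a database $X\subset\R^d$ is scanned for the vectors $x$ that maximize $q^Tx$, where the query $q$ follows a distribution $\Q$. Guo et al.~\cite{guo} speed up the scan by cutting each vector into $K$ pieces of dimension $l=d/K$ and replacing every piece by one of $C$ quantizers. This uses
\[
b=\frac Kd\log_2C
\]
bits per coordinate, and each inner product is estimated with $K$ table lookups.

Their main theorem concerns the event $\mathcal F(a,\epsilon)$ that $q^Tx\ge a$ and the estimate has relative error above $\epsilon$. Suppose that $X$ lies in a ball $\mathcal B(p,r)$, that the centered vectors are $\eta$-balanced across the pieces, and that the errors of the pieces form a martingale. Then there are codebooks, depending on $X$, for which
\begin{equation}\label{eq:old}
\PP(\mathcal F(a,\epsilon))\le2\exp\Big(-\Big(\frac{a\epsilon}r\Big)^2\frac{4^b}{8q_{max}^2(1+(1-\eta)K)}\Big),
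\end{equation}
where $q_{max}$ bounds the norm of each piece of a query.

Later methods based on random rotations reach the optimal order of error for the \emph{worst} query distribution (Sec.~\ref{sec:related}). Like \eqref{eq:old}, their tail bounds are stated in terms of query norms. For a particular distribution, the best attainable error may be exponentially smaller. We therefore ask for a bound whose right-hand side is the optimum for the given $\Q$.

Our main contribution is such a bound. It holds with one deterministic codebook (Sec.~\ref{sec:method}), for all $x\in\mathcal B(p,r)$ and all $\Q$ at once. The price is $\log_2(1+\sqrt2)+o(1)$ bits per coordinate, and a matching lower bound shows that this price is exact (Sec.~\ref{sec:theory}). Both results come from a sharp answer to a geometric question: how large can a symmetric convex body centered at a data point be if it contains no quantized vector?

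\section{Related works}\label{sec:related}

Product quantization was developed for nearest neighbor search by J\'egou et al.~\cite{jegou}. Babenko and Lempitsky~\cite{additive} allowed sums of quantizers that are not confined to orthogonal subspaces, and we use this format. Alon and Klartag~\cite{alon} determined the worst-case number of bits needed for approximate inner products, up to a constant factor. RaBitQ and its extension~\cite{rabitq} attain this order with a random rotation. EDEN~\cite{eden} and TurboQuant~\cite{turbo} are related rotation-based methods, and \cite{feng,lin} prove mean squared error bounds with Hadamard transforms. These guarantees hold over the randomness of the quantizer, and they do not compete with a scheme designed for $\Q$.

Query-aware quantization has mostly been studied for quadratic losses~\cite{guo,scann,white}. For such losses, WaterSIC~\cite{watersic} comes within $0.255$ bit of the waterfilling limit at high rate. Codes that are universal over coordinatewise distortion measures appear in~\cite{kz,mw}.

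The closest work is that of Harbuzova, Ordentlich and Polyanskiy~\cite{hop}. They show that one unstructured codebook of exponential size is within $0.11$ bit of optimal for all query covariances. Their guarantee concerns the squared error, averaged over a Gaussian data vector, up to a small additive distortion. Ours holds for every data vector, covers failure probabilities and all even convex losses, has no additive term, and uses $K$ lookups in a table of size $C$. Our constant is larger than theirs, and Theorem~\ref{thm:lower} shows that the stronger guarantee requires it.

Finding a sparse set that meets all convex bodies of a given volume is the Danzer--Rogers problem, which is usually studied in fixed dimension~\cite{sw}. We follow the standard approach of hitting a small family of test sets with random points~\cite{hw}. Our test sets come from inscribed polytopes, in the spirit of Macbeath's theorem that ellipsoids are the hardest bodies to fill with them~\cite{macbeath}. We build these polytopes by optimal transport~\cite{brenier,mccann} and importance sampling~\cite{cd}, which lets us control their volume and their distance from the origin together.

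\section{Inner product search with a fixed codebook}\label{sec:method}

\subsection{The estimator and its cost}

Let $U\subset\R^d$ contain at most $C$ quantizers, and let $U_K$ be the set of sums of $K$ of them, with repetition allowed. A database vector is represented by some $\hat x=u_x^{(1)}+\dots+u_x^{(K)}\in U_K$, and
\[
q^Tx\approx q^T\hat x=\sum_{k=1}^Kq^Tu_x^{(k)}.
\]
The codebook consists of $Cd$ numbers, and the lookup table takes $O(Cd)$ operations per query. Each database vector needs $K\log_2C$ bits and $K$ lookups. All four costs are the same as in~\cite{guo}. We assign to $x$ the element of $U_K$ with the smallest expected loss under $\Q$. Thus the assignment uses $\Q$, while the codebook uses neither $\Q$ nor $X$.

The quantizers cannot be restricted to $K$ fixed orthogonal subspaces. To see this, let $\Q$ be concentrated on one unit vector in the first subspace. The estimate then takes at most $C$ values, so some $x$ has error at least $r/C$. A tailored scheme of the same size has error $r/C^K$.

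\subsection{Building the codebook}

We cut the coordinates into blocks much shorter than $l$ and give each block a variable-length code. The encoder is given a convex body $T$ of acceptable error vectors. It fixes the blocks one at a time, while a convex potential records how much room is left in $T$. The block codes are then concatenated and cut into $K$ strings of equal length. Each string, together with the state of the decoder at its start, names one quantizer.

\section{Theoretical analysis}\label{sec:theory}

We state the results here and prove them in the appendix. Let $\B$ be the unit ball of $\R^d$, $d\ge2$, and let $|\cdot|$ denote volume or cardinality. A set $T$ is symmetric if $T=-T$. Put
\[
\theta^*=\log_2(1+\sqrt2),\qquad\Delta=c\,\Big(\frac{(1+b)\ln^2d}{l}\Big)^{1/4},\qquad b_0=b-\theta^*-\Delta,
\]
where $c$ is a sufficiently large absolute constant. Theorems~\ref{thm:geo}--\ref{thm:explicit} assume that $\Delta\le\min(1,b/2)$. For fixed $b$, we have $\Delta\to0$ whenever $l/\ln^2d\to\infty$.

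\begin{definition}\label{def:opt}
For an even measurable loss $\phi:\R\to[0,\infty)$, let
\[
\OPT_{\Q,\phi}(b_0)=\inf\ \E\,\phi\big(q^Ty-\mathrm{Dec}(q,\mathrm{Enc}(y))\big),
\]
where $y$ is uniform in $\mathcal B(p,r)$ and $q\sim\Q$ is independent of $y$. The infimum is over all measurable encoders with at most $2^{b_0d}$ values and all measurable decoders. For $\phi(z)=\mathbb I[|z|>t]$ we write $\OPT_{\Q,t}(b_0)$.
\end{definition}

The competing scheme may depend on $\Q$ and may be nonlinear in $q$. Shared randomness cannot lower this value, and asking the competitor to handle the worst $y$ can only raise it.

Our first result identifies the sets of errors that the codebook can always reach.

\begin{theorem}\label{thm:geo}
There is a codebook $U$ of at most $C$ quantizers, depending only on $d,K,C,p,r$, with the following property. Let $0<R\le dr$ and $\omega=r+\sqrt{r^2+R^2}$. If $T\subset R\B$ is a symmetric convex body with
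\[
|T|\ge\tfrac13\big(2^{\Delta-b}\omega\big)^d|\B|,
\]
then for every $x\in\mathcal B(p,r)$ there is $\hat x\in U_K$ with $\hat x-x\in T$.
\end{theorem}

The next two theorems use this same codebook. The first is our main result.

\begin{theorem}\label{thm:main}
Suppose $b_0\ge0$. For every $x\in\mathcal B(p,r)$, every distribution $\Q$ and every $t>0$,
\[
\min_{\hat x\in U_K}\PP_{q\sim\Q}\big(|q^T(x-\hat x)|>t\big)\le3(d+1)\,\OPT_{\Q,t}(b_0).
\]
In particular, $\PP(\mathcal F(a,\epsilon))\le3(d+1)\,\OPT_{\Q,a\epsilon}(b_0)$ for every database $X\subset\mathcal B(p,r)$. Moreover, for every even convex loss $\phi$,
\[
\min_{\hat x\in U_K}\E_{q\sim\Q}\,\phi\big(q^T(x-\hat x)\big)\le\tfrac32\,\OPT_{\Q,\phi}(b_0).
\]
\end{theorem}

If the competitor never fails, then neither does $U$. The distribution may depend on $x$ and even on $U$. For instance, it may be restricted to the queries with $q^Tx\ge a$, which are the ones that matter for retrieving $x$.

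As an example, suppose that with probability $1-\delta$ the query is a unit vector in a fixed $k$-dimensional subspace, and that it is arbitrary otherwise. A net of that subspace gives $\OPT_{\Q,t}(b_0)\le\delta$ at $t=3r2^{-b_0d/k}$. A bound based on norms or covariances cannot detect this, since the remaining queries can make the covariance isotropic.

We also obtain closed-form bounds.

\begin{theorem}\label{thm:explicit}
Let $X\subset\mathcal B(p,r)$ be arbitrary.
\begin{enumerate}
\item[(i)] If $\|q\|^2\le Kq_{max}^2$ almost surely, then with $b'=b-\Delta$,
\[
\PP(\mathcal F(a,\epsilon))\le3\exp\Big(-\Big(\frac{a\epsilon}r\Big)^2\,\frac{l\,(2^{b'}-2^{-b'})^2}{8q_{max}^2}\Big).
\]
\item[(ii)] Suppose $\E e^{v^Tq}\le e^{v^T\Sigma v/2}$ for all $v$, where $\Sigma$ has eigenvalues $\sigma_i\ge0$. If $\mu>0$ satisfies $\frac12\sum_i\log_2\max(1,\sigma_i/\mu)\le b_0d$, then
\[
\PP(\mathcal F(a,\epsilon))\le2\exp\Big(-\Big(\frac{a\epsilon}r\Big)^2\frac1{2\mu}\Big).
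\]
\end{enumerate}
\end{theorem}

The exponent in (i) is $l\,(1+(1-\eta)K)\,4^{-\Delta}(1-4^{-b'})^2$ times that in \eqref{eq:old}. For $b'\ge1$ this factor is at least $l/8$. Part (i) has the order that random rotations give, and part (ii) adapts to the spectrum of the queries.

Finally, the constants $\omega$ and $\theta^*$ are optimal, even for codebooks with no structure.

\begin{theorem}\label{thm:lower}
Let $p=0$ and $r=1$. Fix $b>0$ and the parameter $R$ or $\theta$ below. For all sufficiently large $d$, every set $\mathcal W\subset\R^d$ with $|\mathcal W|\le2^{bd}$ satisfies the following.
\begin{enumerate}
\item[(i)] If $2^bR\ge\omega=1+\sqrt{1+R^2}$, there are $x\in\B$ and a symmetric convex body $T\subset R\B$ such that $x+T$ misses $\mathcal W$ and $|T|\ge d^{-2}(2^{-b}\omega)^d|\B|$.
\item[(ii)] If $\theta<\min(b,\theta^*)$, there are $x\in\B$ and a distribution $\Q$ such that every $\hat x\in\mathcal W$ has
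\[
\PP_{q\sim\Q}\big(|q^T(x-\hat x)|>1\big)>d^{-1}\,2^{(\theta^*-\theta)d}\,\OPT_{\Q,1}(b-\theta).
\]
\end{enumerate}
\end{theorem}

Part (ii) uses the benchmark of Definition~\ref{def:opt}. One may instead require the competitor to succeed on every point of the ball. By the Rogers--Zong bound~\cite{rz}, $O(d\ln d)\,|\B+T|/|T|$ translates of the body in (i) cover $\B$. So the price against this weaker competitor is still at least $\log_2\frac{\omega}{1+R}-o(1)$. At high rates $R$ can be taken small, and this tends to one bit.

\section{Conclusion}

We have shown that a fixed table of quantizers competes with the best scheme for every query distribution, on every data vector, and we have determined the number of extra bits this requires. The result is an existence theorem. We do not give an efficient algorithm for the assignment, and the condition on $\Delta$ makes $C$ at least quasi-polynomial in $d$. It remains open whether the factor $3(d+1)$ can be replaced by a constant at the same rate. The exact price against a competitor that must handle every point of the ball is also open.

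\section{Appendix}

\subsection{Tools}

Write $h$ for differential entropy in nats. Besides the Brunn--Minkowski inequality and Carath\'eodory's theorem, we use the following facts.
\begin{enumerate}
\item[(T1)] \cite{brenier,mccann} Let $Z\in\R^n$ be bounded with density $f$, and let $G$ have the standard Gaussian density $\varphi$. There is a convex Lipschitz function $\psi$ with $\nabla\psi(G)\sim Z$. The absolutely continuous part $\nabla^2\psi$ of its Hessian satisfies $f(\nabla\psi)\det\nabla^2\psi=\varphi$ almost everywhere.
\item[(T2)] \cite{mccann} Bounded random vectors $Z,Z'$ with densities can be coupled so that, for $0\le t\le1$, the vector $(1-t)Z+tZ'$ has a density and has entropy at least $(1-t)h(Z)+th(Z')$.
\item[(T3)] (Auerbach) A symmetric convex body contains a basis in which all of its points have coordinates in $[-1,1]$.
\item[(T4)] \cite{lm} Each of the events $\chi_n^2\ge n+2\sqrt{nz}+2z$ and $\chi_n^2\le n-2\sqrt{nz}$ has probability at most $e^{-z}$.
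\end{enumerate}

\begin{lemma}\label{lem:smooth}
Let $G,G''$ be independent standard Gaussian vectors in $\R^n$, let $0<\rho<1$, and put $G'=\rho G+\sqrt{1-\rho^2}\,G''$.
\begin{enumerate}
\item[(a)] If $f$ is a bounded vector-valued function with $\E f(G')=0$, then $\E\|\E[f(G')\mid G]\|^2\le\rho^2\E\|f(G')\|^2$.
\item[(b)] If $Z,\psi$ are as in (T1) and $h(Z)$ is finite, then $\E[\nabla\psi(G')\mid G]$ has a density, and its entropy is at least $h(Z)+n\ln\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
The conditional expectation multiplies Hermite polynomials of degree $k$ by $\rho^k$, which gives (a).

For (b), let $\psi_\rho(g)=\rho^{-1}\E[\psi(G')\mid G=g]$. This function is smooth and convex, and $\nabla\psi_\rho(G)=\E[\nabla\psi(G')\mid G]$. The singular part of the Hessian of $\psi$ is positive semidefinite, so
\[
\nabla^2\psi_\rho(g)\succeq\rho\,\E[\nabla^2\psi(G')\mid G=g]\succ0.
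\]
Thus $\nabla\psi_\rho$ is a diffeomorphism onto its image. By concavity of $\ln\det$ and (T1),
\[
h(\nabla\psi_\rho(G))=h(G)+\E\ln\det\nabla^2\psi_\rho(G)\ge h(G)+n\ln\rho+\E\ln\det\nabla^2\psi(G')=h(Z)+n\ln\rho.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:dyadic}
A convex body $S\subset[-2,2]^n$ contains a point whose $i$th coordinate is a multiple of $2^{-p_i}$, for integers $p_i\ge0$ with $\sum_ip_i\le\log_2(1/|S|)+n\log_2(8en)$.
\end{lemma}

\begin{proof}
Let $w\le4$ be the length of the projection of $S$ on the first axis. Some perpendicular section has volume at least $|S|/w$. Take its convex hull with a point of $S$ over the farther endpoint of the projection. This gives an interval of length $w/(2n)$ over which all sections have volume at least $(1-1/n)^{n-1}|S|/w\ge|S|/(ew)$.

The interval contains a multiple of $2^{-p_1}$, where $p_1=\lceil\log_2(4n/w)\rceil$. The section $S'$ at that point satisfies $p_1+\log_2(1/|S'|)\le\log_2(1/|S|)+\log_2(8en)$. We conclude by induction, giving a point volume $1$ in dimension zero.
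\end{proof}

\subsection{Reaching every large convex body - proof of Theorem~\ref{thm:geo}}

\subsubsection{Parameters}

We may take $p=0$, by adding $p/K$ to each quantizer at the end. Round $R/r$ up to a multiple of $1/d$. This changes $\omega^d$ by a factor of at most $\sqrt e$, so the volume hypothesis holds with $\frac15$ in place of $\frac13$. The rounded value will be stored in a header of $O(\ln d)$ bits. Given that value, rescale so that $\max(r,R)=1$. Then
\[
x\in\B,\qquad T\subset\B,\qquad r\ge1/d,\qquad1\le\omega\le1+\sqrt2.
\]

All implied constants below are absolute and independent of $c$. Since $\Delta\le1$ and $c$ is large, $d$ exceeds any constant we need, and $1+b\le d$. Set
\[
H=d^3,\quad\lambda=\ln H,\quad\kappa=\Big(\frac{(1+b)\lambda^2}{l}\Big)^{1/4}=\frac{\sqrt3\,\Delta}{c},\quad s=\lceil\lambda/\kappa^2\rceil,\quad k_0=\lceil\kappa l\rceil.
\]
Then $\lambda\le s\le\min(k_0,d)$ and $(1+b)s\lambda/k_0=O(\kappa)$.

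Split the coordinates into $J\le d/s$ consecutive blocks with sizes in $[s,2s]$. Let $y^{[j]}$ denote block $j$ of a vector $y$. Let $E_j$ be the span of the blocks after $j$, and let $P_j$ be the orthogonal projection onto it. Thus $E_0=\R^d$ and $E_J=\{0\}$.

Put $\rho^2=r/\omega$ and $\beta=d/(2(r^2+\rho^2R^2))$. Direct calculation gives
\begin{equation}\label{eq:rho}
\frac{r^2+\rho^2R^2}{\rho^2}=\omega^2(1-\rho^2),\qquad\frac{\pi}{\beta\rho^2}\le1,\qquad\beta\le d^2.
\end{equation}
On a block of size $n$, let $\gamma$ be the probability measure with density $\gamma(u)=(\beta/\pi)^{n/2}e^{-\beta\|u\|^2}$.

If $T$ has inradius $r_T$, it lies in a slab of width $2r_T$, so $|T|\le d\,r_T|\B|$. Hence $r_T\ge2^{-bd}/(5d)$, and
\begin{equation}\label{eq:inradius}
\sqrt d\,2^{-H}\B\subset d^{-2}T.
\end{equation}

\subsubsection{The potential and the test sets}

Let $T_j=(1-2(J-j)d^{-2})T$. Then $T_j=T_{j-1}+2d^{-2}T$, $T_J=T$ and $|T_0|\ge|T|/4$. For $j<J$ and $m\in\R^d$, define
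\[
F_j(m)=\inf\big\{\beta\rho^2\,\E\|Z\|^2-h(Z)\big\}.
\]
The infimum is over random vectors $Z$ with a density on $E_j$ such that $\E Z=0$ and $m+Z\in T_j$ almost surely. Let $F_J$ be $0$ on $T$ and $+\infty$ elsewhere.

Each $F_j$ is convex, by (T2) and the convexity of $T_j$ and $\|\cdot\|^2$. It is finite only at points of $T_j$. Also $F_j\ge-2$, because unit balls of every dimension have volume below $e^2$. Our potential is
\[
\Phi_j(m)=\beta\|P_j(x+m)\|^2+F_j(m).
\]
Taking $Z$ uniform on $T_0$ gives
\begin{equation}\label{eq:start}
\Phi_0(0)\le\beta(r^2+\rho^2R^2)-\ln|T_0|=d/2-\ln|T_0|.
\end{equation}

For block $j$, of size $n$, put
\[
\Lambda^*=(1-\rho^2)^{-n/2}e^{18\sqrt{n\lambda}},\qquad N=\lceil\Lambda^*H^{20}\rceil.
\]
Consider the sets $V\subset E_{j-1}\times\R$ of at most $2d(d+1)N$ points whose coordinates are multiples of $2^{-H}$ in $[-2^H,2^H]$. Let $\mathcal S_j$ be the family of the corresponding compact convex sets
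\[
S_V=\big\{y^{[j]}:\ (y,z)\in\conv V,\ \ \beta\|P_jy\|^2+z\le0\big\}.
\]
This family depends on neither $x$ nor $T$. Counting the sets $V$ gives
\begin{equation}\label{eq:count}
\ln|\mathcal S_j|\le NH^{O(1)}=(1-\rho^2)^{-n/2}e^{O(\sqrt{n\lambda})}.
\end{equation}

\begin{lemma}\label{lem:step}
Suppose $\Phi_{j-1}(m)\le H/2$. There is $S\in\mathcal S_j$ with $\gamma(S)>0$ such that every $u\in S$ equals $(x+m')^{[j]}$ for some $m'\in m+E_{j-1}$ satisfying
\[
\Phi_j(m')+\ln\frac1{\gamma(S)}\le\Phi_{j-1}(m)+\frac n2\ln\frac\pi{\beta\rho^2}+O(\lambda).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: conditioning on block $j$.}
Choose $Z$ within $1$ of the infimum defining $F_{j-1}(m)$. Write $Z=(Z_1,Z_2)$, where $Z_1$ is block $j$ and $Z_2\in E_j$. Take $\psi$ from (T1) for $Z_1$, and take $G,G',G''$ as in Lemma~\ref{lem:smooth}. Define
\begin{align*}
\bar Z(g)&=\E[Z\mid Z_1=\nabla\psi(g)],\\
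D(g)&=\beta\rho^2\,\E\big[\|Z-\bar Z(g)\|^2\mid Z_1=\nabla\psi(g)\big]-h(Z_2\mid Z_1=\nabla\psi(g)),
\end{align*}
with $D=0$ if $j=J$. For almost every $g$ we have $D(g)\ge-2$ and $\bar Z(g)\in2T\cap E_{j-1}$. Since $T_j=T_{j-1}+2d^{-2}T$, the conditional law of $Z-\bar Z(g)$ shows that
\begin{equation}\label{eq:witness}
F_j(m+\bar Z(g)+v)\le D(g)\qquad\text{for all }v\in2d^{-2}T.
\end{equation}
The chain rule for entropy and the law of total variance give
\begin{equation}\label{eq:chain}
\beta\rho^2\,\E\|\bar Z(G')\|^2+\E D(G')-h(Z_1)\le F_{j-1}(m)+1.
\end{equation}
As $h(Z_1)\le2$, it follows that $\E D(G')\le H/2+3$.

\emph{Step 2: smoothing.}
Let $Y=m+\E[\bar Z(G')\mid G]$ and $\Xi=(x+Y)^{[j]}$. By Lemma~\ref{lem:smooth}, $\Xi$ has a density $f_\Xi$, and
\[
h(\Xi)\ge h(Z_1)+n\ln\rho,\qquad\E\|P_{j-1}(x+Y)\|^2\le\|P_{j-1}(x+m)\|^2+\rho^2\,\E\|\bar Z(G')\|^2.
\]
Let $\iota=\ln(f_\Xi(\Xi)/\gamma(\Xi))$, so that $\E\iota=-h(\Xi)+\beta\E\|\Xi\|^2+\frac n2\ln\frac\pi\beta$. Since $\PP(\iota<-z)\le e^{-z}$, its positive part satisfies $\E\iota_+\le\E\iota+1$. Combining these facts with \eqref{eq:chain}, we get
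\begin{equation}\label{eq:A}
\E\iota_++\beta\,\E\|P_j(x+Y)\|^2+\E[D(G')+2]\le A:=\Phi_{j-1}(m)+\frac n2\ln\frac\pi{\beta\rho^2}+4.
\end{equation}
The left side is nonnegative, so \eqref{eq:rho} gives $0\le A\le H-2$.

\emph{Step 3: passing to a finite average.}
Let $\Lambda(g,g')$ be the density of $G'$ given $G=g$, relative to the standard Gaussian measure. Then
\[
\ln\Lambda(G,G')=-\tfrac n2\ln(1-\rho^2)+\tfrac12\big(\|G'\|^2-\|G''\|^2\big).
\]
Since $n\ge\lambda$, (T4) with $z=11\lambda$ gives $\PP(\Lambda(G,G')>\Lambda^*)\le H^{-10}$. Markov's inequality gives $\PP(D(G')>2^{H-1})\le H^{-10}$.

Draw standard Gaussian vectors $g_1,\dots,g_N$, independent of each other and of $G$, and put
\[
w_i=\frac{\Lambda(G,g_i)}N\ \mathbb I\big[\Lambda(G,g_i)\le\Lambda^*,\ D(g_i)\le2^{H-1}\big].
\]
If $|f|\le1$, the variance of $\sum_iw_if(g_i)$ given $G$ is at most $\Lambda^*/N\le H^{-20}$. Adding the two truncation errors,
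\[
\E\Big|\sum_iw_if(g_i)-\E[f(G')\mid G]\Big|\le3H^{-10}.
\]
Take a basis $(a_k)$ of $E_{j-1}$ from (T3), applied to $T\cap E_{j-1}$. Use the last bound for $f=1$ and for each coordinate of $\bar Z/2$ in this basis. With probability at least $1-3(d+1)H^{-6}$, all of these errors are at most $H^{-4}$. Call this event $\mathcal G$.

On $\mathcal G$, let $\bar w_i=w_i/\sum_{i'}w_{i'}$. Each coordinate of $Y-m-\sum_i\bar w_i\bar Z(g_i)$ is then at most $4H^{-4}$ in absolute value. Therefore
\begin{equation}\label{eq:hull}
Y\in m+\sum_i\bar w_i\bar Z(g_i)+d^{-2}\conv\{\pm a_k\}.
\end{equation}

\emph{Step 4: fixing the sample.}
The variable
\[
W=\iota_++\beta\|P_j(x+Y)\|^2+\sum_iw_i(D(g_i)+2)
\]
is nonnegative, and $\E W\le A$ by \eqref{eq:A}. Hence $\PP(W\le A+1)\ge1/(A+1)$, and $\mathcal G\cap\{W\le A+1\}$ has probability at least $1/(2H)$. On this event $\lfloor\iota_+\rfloor$ takes at most $H$ values. So we can fix an integer $\nu\in[0,A+1]$ and points $g_1,\dots,g_N$, outside the null set of Step~1, such that
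\[
\mathcal G'=\mathcal G\cap\{W\le A+1\}\cap\{\lfloor\iota_+\rfloor=\nu\}
\]
has probability at least $1/(2H^2)$ over $G$. Fixing these points does not change the law of $G$ or of $\Xi$.

On $\mathcal G'$, normalizing the weights increases $\sum_iw_i(D(g_i)+2)$ by at most $1$. Consequently
\begin{equation}\label{eq:tau}
\beta\|P_j(x+Y)\|^2+\sum_i\bar w_i\lceil D(g_i)\rceil\le\tau:=\lceil A-\nu+1\rceil.
\end{equation}

\emph{Step 5: the test set.}
For each $i$ with $D(g_i)\le2^{H-1}$, each $k$ and each sign, consider the point
\[
P_{j-1}(x+m)+\bar Z(g_i)\pm d^{-2}a_k\in E_{j-1}.
\]
It is a convex combination of at most $d+1$ corners $y$ of a grid cube of side $2^{-H}$ containing it. Put all the resulting pairs $(y,\lceil D(g_i)\rceil-\tau)$ into $V$. Then $S=S_V$ belongs to $\mathcal S_j$.

For $y\in E_{j-1}$, let $m'(y)=m+y-P_{j-1}(x+m)$, so that $P_{j-1}(x+m'(y))=y$. By \eqref{eq:inradius} and \eqref{eq:witness}, we have $F_j(m'(y))\le z+\tau$ for all $(y,z)\in V$. Convexity extends this inequality to $\conv V$. So every $u\in S$ equals $(x+m')^{[j]}$ for some $m'\in m+E_{j-1}$ with
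\[
\Phi_j(m')\le\tau\le A-\nu+2.
\]
Finally, \eqref{eq:hull} and \eqref{eq:tau} show that $\Xi\in S$ on $\mathcal G'$. Therefore
\[
\gamma(S)\ge e^{-\nu-1}\,\PP(\Xi\in S,\ \iota\le\nu+1)\ge\frac{e^{-\nu-1}}{2H^2}.
\]
The last two displays prove the lemma.
\end{proof}

\subsubsection{Encoding the blocks}

Start from $m_0=0$. For $j=1,\dots,J$, apply Lemma~\ref{lem:step} to $m_{j-1}$ and obtain $S_j$. Choose $u_j\in S_j$ as described below, and let $m_j$ be the corresponding $m'$.

The hypothesis of the lemma holds throughout. Indeed, \eqref{eq:start} gives $\Phi_0(0)\le bd+O(d\ln d)$, each step raises the potential by at most $O(\lambda)$, and $J\lambda\le d$. Later steps do not change block $j$, and $m_J\in T$. Hence
\[
\hat x=[u_1;\dots;u_J]=x+m_J\in x+T.
\]
Now sum the inequalities of the lemma. Using $\Phi_J(m_J)=0$, \eqref{eq:rho}, \eqref{eq:start} and $\ln|\B|=\frac d2\ln\frac{2\pi e}d-O(\ln d)$, we get
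\begin{align}
\sum_j\ln\frac1{\gamma(S_j)}&\le\ln\frac{\omega^d|\B|}{|T|}+\frac d2\ln(1-\rho^2)+O(J\lambda)\notag\\
&\le(b-\Delta)d\ln2+\frac d2\ln(1-\rho^2)+O(J\lambda).\label{eq:sum}
\end{align}

Each $u_j$ is described by a word of one of two types, and a flag bit records the type.

\emph{Short words.} For each integer $0\le k\le k_0$, fix in advance a set of at most $e^k\ln|\mathcal S_j|+1$ points that meets every $S\in\mathcal S_j$ with $\gamma(S)\ge e^{-k}$. Independent samples from $\gamma$ have this property with positive probability, by the union bound. If $\gamma(S_j)\ge e^{-k_0}$, choose $u_j$ from the set with $k=\lceil\ln(1/\gamma(S_j))\rceil$, and record $k$ and the index of $u_j$. By \eqref{eq:count}, the number of bits is at most
\[
\log_2\frac1{\gamma(S_j)}-\frac n2\log_2(1-\rho^2)+O(\sqrt{s\lambda}).
\]
In particular, a short word has $O(k_0)$ bits.

\emph{Long words.} Otherwise, note that $S_j\subset[-2,2]^n$ and $|S_j|\ge\gamma(S_j)d^{-n}$. Choose $u_j$ by Lemma~\ref{lem:dyadic}. For each coordinate, record $p_i$, the integer part, and the $p_i$ binary digits. By \eqref{eq:sum} we have $p_i\le H$, so the word has at most $\log_2(1/\gamma(S_j))+O(s\lambda)$ bits. Again by \eqref{eq:sum}, there are only $O((1+b)d/k_0)$ long words.

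Including the header, the total number of bits is at most
\begin{equation}\label{eq:length}
(b-\Delta)d+O\Big(d\sqrt{\lambda/s}+\frac{(1+b)d\,s\lambda}{k_0}\Big)=(b-\Delta+O(\kappa))\,d.
\end{equation}

\subsubsection{Packing the words into quantizers}

A finite automaton can read this string bit by bit and emit vectors whose sum is $\hat x$, in the original scale. It emits $u_j$ when a short word ends. Within a long word, it emits the contribution of each integer part and each digit as it reads them. It ignores all input after the last block or after a malformed word.

Its state consists of the header, the block index, and either an unfinished short word or a constant number of counters of $O(\lambda)$ bits. So the state fits in $\sigma=O(k_0)=O(\kappa l)$ bits. The automaton depends on neither $x$ nor $T$.

Let $w=\lfloor\log_2C\rfloor-\sigma$. For each state and each string of $w$ bits, put into $U$ the sum of the vectors emitted while that string is read from that state. Then $|U|\le C$, and $Kw\ge(b-O(\kappa))d$. Since $\Delta=c\kappa/\sqrt3$, this exceeds \eqref{eq:length} when $c$ is large. Padding the description of $\hat x$ and cutting it into $K$ strings of length $w$ shows that $\hat x\in U_K$. \qed

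\subsection{Comparison with arbitrary schemes - proof of Theorem~\ref{thm:main}}

Let $\phi$ be either kind of loss. We may assume that $\OPT_{\Q,\phi}(b_0)$ is finite. Fix $\delta>\OPT_{\Q,\phi}(b_0)$ and a scheme with average loss below $\delta$. By Markov's inequality, the points $y$ whose expected loss over $q$ is at most $3\delta/2$ fill more than a third of the ball. Hence there is a compact set $M$ of such points, all with the same code, satisfying
\[
|M|\ge\tfrac13\,2^{-b_0d}r^d|\B|.
\]
The body $T=\conv\big((M-M)/2\big)$ is symmetric and lies in $r\B$. By Brunn--Minkowski, $|T|\ge|M|$. For $R=r$ we have $2^{\Delta-b}\omega=2^{-b_0}r$, so Theorem~\ref{thm:geo} gives $\hat x\in U_K$ with $x-\hat x\in T$.

Two points $y,y'\in M$ receive the same estimate for every query. Thus $q^T(y-y')/2$ is half the difference of their errors. If $\phi$ is even and convex, it follows that $\E\phi(q^Te)\le3\delta/2$ for all $e\in(M-M)/2$, and hence for all $e\in T$.

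For the threshold loss, the union bound gives $\PP(|q^Te|>t)\le3\delta$ for all $e\in(M-M)/2$. Every point of $T$ is a convex combination of $d+1$ such vectors. A second union bound therefore gives $3(d+1)\delta$ on $T$.

Letting $\delta$ decrease to the optimum proves both inequalities. The bound on $\PP(\mathcal F(a,\epsilon))$ follows because this event implies $|q^T(x-\hat x)|>a\epsilon$. \qed

\subsection{Closed-form bounds - proof of Theorem~\ref{thm:explicit}}

Put $t=a\epsilon$.

(i) Let $R=2r/(2^{b'}-2^{-b'})$. Then $\omega=2^{b'}R$, and $R\le dr$ because $b'\ge\Delta\ge2/d$. Let $v=R^2q_{max}^2/l$ and $\alpha=t/v$. A coordinate of a uniform point of $\B$ has $2k$th moment $(2k-1)!!/\prod_{i=1}^k(d+2i)$. So for $e$ uniform in $R\B$ we have $\E_e\E_q\cosh(\alpha q^Te)\le\exp(\alpha^2v/2)$. By Markov's inequality, the symmetric convex body
\[
T=\big\{e\in R\B:\ \E_q\cosh(\alpha q^Te)\le\tfrac32\exp(\alpha^2v/2)\big\}
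\]
has volume at least $\frac13R^d|\B|$, and Theorem~\ref{thm:geo} applies. Every $e\in T$ satisfies
\[
\PP(|q^Te|>t)\le3\exp(\alpha^2v/2-\alpha t)=3\exp(-t^2/(2v)).
\]

(ii) In an eigenbasis of $\Sigma$, let $T=\{e:\sum_i\max(1,\sigma_i/\mu)\,e_i^2\le r^2\}$. Then $T\subset r\B$ and $|T|\ge2^{-b_0d}r^d|\B|$, so Theorem~\ref{thm:geo} applies with $R=r$. On $T$ we have $e^T\Sigma e\le\mu r^2$, and the Chernoff bound completes the proof. \qed

\subsection{Optimality of the constants - proof of Theorem~\ref{thm:lower}}

Let $L\ge d$ be an integer and let $R'=(1+1/d)R$. For a unit vector $x\notin\mathcal W$, define
\[
\mathcal W_x=\{u\in\mathcal W:|x^Tu-1|\le1/L\},\qquad q_u=\Big(1+\frac1d\Big)\frac{u-x}{\|u-x\|^2},
\]
and let $Q=\{Lx\}\cup\{q_u:u\in\mathcal W_x\}$. Every $u\in\mathcal W$ has $|q^T(u-x)|>1$ for some $q\in Q$: take $q=q_u$ if $u\in\mathcal W_x$, and $q=Lx$ otherwise.

The two caps $\{|e_1|>z\}$ fill at most a fraction $(1-z^2)_+^{d/2}$ of $\B$. Therefore, for $e$ uniform in $R\B$,
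\begin{equation}\label{eq:caps}
\sum_{u\in\mathcal W_x}\PP(|q_u^Te|>1)\le\Gamma(x):=\sum_{u\in\mathcal W_x}\Big(1-\frac{\|u-x\|^2}{R'^2}\Big)_+^{d/2}.
\end{equation}

We average $\Gamma(x)$ over the unit sphere. Fix $u\in\mathcal W$. It can contribute only if $\|u\|\ge1/2$. The variable $\xi=x^Tu/\|u\|$ has density at most $\sqrt d\,(1-\xi^2)^{(d-3)/2}$, and the condition $u\in\mathcal W_x$ confines it to an interval of length at most $4/L$. On that interval, with $v=\|u-x\|^2$ and $z=x^Tu-1$,
\[
1-\xi^2=\frac{v-z^2}{1+v+2z}\le\frac v{1+v}\Big(1-\frac2L\Big)^{-1}.
\]
Differentiation shows that
\[
\max_{v\ge0}\ \frac v{1+v}\Big(1-\frac v{R'^2}\Big)=\Big(\frac{R'}{1+\sqrt{1+R'^2}}\Big)^2,
\]
with the maximum at $v=\sqrt{1+R'^2}-1$. So each $u$ contributes $O_R(\sqrt d)\,(R/\omega)^d/L$ on average. We can thus fix a unit vector $x\notin\mathcal W$ with
\begin{equation}\label{eq:Gamma}
\Gamma(x)\le O_R(\sqrt d)\,\frac{2^{bd}(R/\omega)^d}{L}.
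\end{equation}

(i) Take $L=\lceil d\,2^{bd}(R/\omega)^d\rceil$, so that $\Gamma(x)\le1/2$ for large $d$. By \eqref{eq:caps}, the body
\[
T'=\{e\in R\B:\ |q_u^Te|\le1\text{ for all }u\in\mathcal W_x\}
\]
has volume at least $R^d|\B|/2$. Its marginal density in the direction $x$ is even, log-concave and supported in $[-R,R]$. Hence $T=T'\cap\{|x^Te|\le1/L\}$ satisfies
\[
|T|\ge\frac{|T'|}{LR}\ge d^{-2}(2^{-b}\omega)^d|\B|
\]
for large $d$. Every $e\in T$ has $|q^Te|\le1$ for all $q\in Q$, so $x+T$ misses $\mathcal W$.

(ii) Take $R=1$ and $L=\lfloor2^{(b-\theta)d}\rfloor$, and let $\Q$ be uniform on $Q$. Every $\hat x\in\mathcal W$ fails with probability at least $1/|Q|$.

The competitor splits $[-1,1]$ into $L$ equal intervals and stores the one containing $x^Ty$. This answers the query $Lx$ with error at most $1$. To every other query it answers $0$. By \eqref{eq:caps} and \eqref{eq:Gamma},
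\[
\OPT_{\Q,1}(b-\theta)\le\frac{\Gamma(x)}{|Q|}\le\frac{O(\sqrt d)\,2^{(\theta-\theta^*)d}}{|Q|},
\]
which proves the claim for large $d$. \qed

\end{document}
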